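# The Best Possible Speed of Separable Decomposition for Convex Differentiable Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's decomposition algorithm replaces the gradient of a convex cost by a strongly monotone map, separable over $m$ blocks of variables, and then performs a line search. We ask how few iterations are needed when this map is chosen as well as possible, with full knowledge of the cost and the starting point. For any solvable convex differentiable problem on a product of $m$ closed convex sets, $m$ iterations suffice if the stepsize is capped at one and blocks may be skipped, and $m$ can be necessary. For an unconstrained, twice continuously differentiable cost with finite condition number $\kappa$, we show that from almost every starting point, positive diagonal scalings with exact line search match any dense preconditioner up to a logarithm. If the preconditioned condition number is $\Gamma\le\kappa$, they reach relative accuracy $\varepsilon$ in $O(\Gamma\log(2\kappa/\varepsilon))$ iterations, in any dimension. From such points they minimize a strongly convex quadratic in $n$ variables exactly in $O(\log(2n\kappa))$ iterations. Conversely, with scalar blocks, halving the error of a quadratic can take $\Omega(\log\kappa)$ iterations on an open set of starting points, and $\Omega(\sqrt\kappa)$ under nonnegativity constraints. The upper bounds are existence results, not implementable rules.

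KEY WORDS: convex programming, decomposition, diagonal scaling, line search, finite termination.

## 1. Introduction

A decomposition method gains its parallelism by ignoring, within each iteration, the coupling between blocks of variables. Tseng [Tse89] gave a general method of this kind, the NPPD algorithm, which includes those of Feijoo and Meyer [FeM88] and of Mangasarian and De Leone [MaD88]. Its direction comes from a strongly monotone map $W$. Tseng points out that $W$ can be fitted to the constraints, by making it separable, or to the cost, as in Newton's method. We ask whether one $W$ can do both. More precisely, what is the smallest number of iterations attainable by any separable $W$? The answer measures the price of separability itself, much as the length of a shortest monotone edge path limits every pivoting rule in linear programming.

With scalar blocks and no constraints, a separable $W$ amounts to a positive diagonal scaling of the gradient at each iterate. Earlier work takes the best *fixed* scaling as its benchmark [FoS55], [JLM20], [QGH22]. This gives $O(\kappa_*\log(1/\varepsilon))$ iterations, where $\kappa_*$ is the least condition number obtainable by diagonal scaling. Even for quadratics, $\kappa_*$ can equal $\kappa$ [FoS55]. Adaptive methods compete with this benchmark up to a factor of order $\sqrt n$ [KPS23] or asymptotically [GCY24], and an accelerated method with leading term $\sqrt{\kappa_*}$ is reported in [TPK26]. If scalings of either sign are allowed, one step trivially suffices when no partial derivative vanishes (cf. [Yao22]). We know of no earlier determination of what varying positive scalings can achieve with a line search.

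Our main result is that, without constraints and from almost every starting point, a separable $W$ can match a dense one up to a term of order $\Gamma\log\kappa$. For quadratics, the worst-case number of iterations needed to halve the error is then $\Theta(\log\kappa)$, exponentially smaller than the bounds above. The comparison is not one of computational cost, since we construct $W$ by solving subproblems as hard as the original problem. The lower bounds, however, apply to every rule for choosing $W$.

In §2 we describe the algorithm and prove termination in $m$ iterations. In §3 we prove the main result, and in §4 we obtain exact termination for quadratics. In §5 we give lower bounds, and in §6 we discuss extensions.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathrm{cl}$ for closure, and $\mathrm{supp}(v)$ for the set of indices at which $v$ is nonzero. The optimal value is $f^*$, and the *error* at $x$ is $\Delta(x)=f(x)-f^*$.

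## 2. The Algorithm and Its Termination in $m$ Iterations

Consider the problem of minimizing $f$ over $X$, under the following assumption.

**Assumption A:** $X=X_1\times\cdots\times X_m$, where each $X_i\subseteq\Re^{n_i}$ is closed and convex. The function $f$ is convex and continuously differentiable on $X$ and attains its minimum there.

**Separable NPPD Algorithm:**

*Iter. 0.* Choose $x^0\in X$, a cap $\bar\theta\in(0,\infty]$, and continuous maps $W_i:X_i\times X\to\Re^{n_i}$ that are strongly monotone in the first argument, uniformly in the second.

*Iter. r.* Choose a set $I^r$ of blocks. For $i\in I^r$, find $y_i^r\in X_i$ with
$$\langle W_i(y_i^r,x^r)-W_i(x_i^r,x^r)+\nabla_if(x^r),\,u-y_i^r\rangle\ge0\qquad\forall\,u\in X_i. \tag{2.1}$$
For the other blocks set $y_i^r=x_i^r$. Let $x^{r+1}$ minimize $f$ over the feasible points $x^r+\theta(y^r-x^r)$ with $\theta\le\bar\theta$.

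The *Jacobi version* uses all blocks at every iteration. With $\bar\theta=\infty$, it is the NPPD algorithm of [Tse89, §2] with a separable $W$. Single blocks give the Gauss-Seidel algorithm of [Tse89, §3], and general subsets are proposed in [Tse89, §6].

Taking $u=x_i^r$ in (2.1), and using the line search, we obtain
$$\langle\nabla_if(x^r),x_i^{r+1}-x_i^r\rangle\le0\qquad\forall\,i, \tag{2.2}$$
$$\langle\nabla f(x^{r+1}),x^{r+1}-x^r\rangle\le0. \tag{2.3}$$
These inequalities also hold if $W$ changes with $r$ or uses past iterates, and under the inexact line search condition of [Tse89, §2].

Conversely, let $y_i\in X_i$, $d=y_i-x_i^r$ and $b=-\nabla_if(x^r)$, and suppose $\langle b,d\rangle>0$. The matrix $Q_i=I-dd^T/\|d\|^2+bb^T/\langle b,d\rangle$ is positive definite and maps $d$ to $b$. Hence $y_i$ solves (2.1) for $W_i(x_i,x^r)=Q_ix_i$. Matrices prescribed at finitely many distinct points can be interpolated by a continuous convex combination $Q_i(\cdot)$. Thus any finite sequence of such choices is realized by a single map $W_i(x_i,y)=Q_i(y)x_i$.

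**Proposition 1** Let Assumption A hold and let $\bar\theta=1$. For every $x^0\in X$ there are maps $W_i$ and sets $I^r$ with which the algorithm reaches an optimal solution in at most $m$ iterations. If no optimal solution has a block in common with $x^0$, the Jacobi version can be used.

**Proof:** Assume that $x^0$ is not optimal and let $x^*$ be optimal. For $t\in[0,1]^m$, let $x(t)$ have blocks $x_i^*+t_i(x_i^0-x_i^*)$. Put $\varphi(t)=f(x(t))$ and $F(t)=\{i\mid t_i<1\}$. We construct the path backward.

Suppose that $F=F(t)$ is nonempty, and define
$$S_\delta=\{u\in[0,1]^m\mid u_i\ge t_i+\delta\ (i\in F),\ \ u_i=1\ (i\notin F),\ \ \max_{i\in F}u_i=1\}.$$
We claim that if $\varphi>\varphi(t)$ on $S_0$, then there is $t'\in S_0$ such that
$$|F(t')|=|F|-1,\qquad t_i'>t_i\ \text{ and }\ \partial_i\varphi(t')>0\quad\forall\,i\in F. \tag{2.4}$$

Let $\psi(u)=\varphi(u)-\delta\sum_iu_i$, and obtain $\bar t$ from $t$ by adding $\delta$ to the entries in $F$. By compactness, for small $\delta>0$ we have $\bar t_i<1$ on $F$ and $\psi>\psi(\bar t)$ on $S_\delta$. Let $t'$ minimize $\psi$ on $S_\delta$, and let $J=\{i\in F\mid t_i'=1\}$. For $i\in F\setminus J$ we have $\partial_i\psi(t')\ge0$, with equality unless $t_i'=\bar t_i$. Convexity therefore gives
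$$0<\psi(t')-\psi(\bar t)\le\sum_{i\in J}\partial_i\psi(t')(1-\bar t_i).$$
If $|J|\ge2$, any one entry in $J$ can be lowered without leaving $S_\delta$, so no term of this sum is positive. Hence $|J|=1$, and the single term is positive. It follows that $\partial_i\varphi(t')\ge\delta$ on $F$, which proves (2.4).

The hypothesis of the claim holds at a minimizer $t^k$ of $\varphi$ for which $k=|F(t^k)|$ is least. By (2.4) and convexity, it passes from $t$ to $t'$ whenever $F(t')$ is nonempty. We thus obtain $t^k,t^{k-1},\dots,t^0=(1,\dots,1)$.

Put $\bar x^r=x(t^r)$ and $I^r=F(t^{r+1})$. Then $\bar x^{r+1}$ and $\bar x^r$ agree outside $I^r$, and $I^r\subset I^{r+1}$. So (2.4) yields
$$\langle\nabla_if(\bar x^r),\bar x_i^{r+1}-\bar x_i^r\rangle<0\quad(i\in I^r),\qquad \langle\nabla f(\bar x^{r+1}),\bar x^{r+1}-\bar x^r\rangle<0\quad(r+1<k). \tag{2.5}$$
The first inequality lets us arrange that $y^r=\bar x^{r+1}$. The second makes the line search return $\theta=1$ before the last iteration. In the last iteration $y^r$ is optimal, and hence so is $x^{r+1}$.

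Under the additional hypothesis, $k=m$. Give each block outside $I^r$ the matrix $cI$, so that it moves by at most $\|\nabla_if(x^r)\|/c$. Continue to send the blocks in $I^r$ to $\bar x_i^{r+1}$. As $c\to\infty$ the iterates tend to the planned ones, so the strict inequalities (2.5) persist for large $c$. The last iteration sends all $m$ blocks to $\bar x^m$. Q.E.D.

## 3. Matching the Structure of the Cost

In this section and the next, the blocks are scalars and $g=\nabla f$. [A diagonal $W$ is separable for every partition of the variables, so the upper bounds apply to larger blocks as well.]

**Assumption B:** $X=\Re^n$ and $f$ is twice continuously differentiable. For some $L\ge\mu>0$, some $\Gamma\ge1$, and some symmetric positive definite $M$,
$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad M\preceq\nabla^2f(x)\preceq\Gamma M\qquad\forall\,x.$$

Put $\kappa=L/\mu$. Since $M=\mu I$ is always available, one can take $\Gamma\le\kappa$. For a quadratic one can take $\Gamma=1$. The nonseparable choice $W(x,y)=Mx$ needs $O(\Gamma\log(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon$, and this is sharp for $\Gamma\ge2$ [DGT17]. We write $|v|^2=\langle v,Mv\rangle$ and $|v|_*^2=\langle v,M^{-1}v\rangle$.

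Call $x$ *regular* if no $g_i(x)$ vanishes. Regular points form an open set of full measure, because $g_i$ is strictly increasing in $x_i$.

- A *strict step* from a regular point $x$ is an exact line search along a direction $d$ with $g_i(x)d_i<0$ for all $i$.
- A *weak step* is a pair $(x,z)$ with $g_i(x)(z_i-x_i)\le0$ for all $i$ and $\langle g(z),z-x\rangle=0$.

By §2, any finite sequence of strict steps is a run of the Jacobi version with $\bar\theta=\infty$ and $W(x,y)=D(y)x$. Here $D$ is continuous and diagonal, with entries between two positive constants.

A weak step may move a coordinate in either direction if its partial derivative is zero, which the algorithm cannot do. We first show that four strict steps can imitate one weak step. We assume $n\ge2$, since for $n=1$ a single line search solves the problem.

Fix a regular $x^0$, and let $R_k$ be the set of regular points reachable from it in at most $k$ strict steps. For a nonoptimal point $y$, let $Z=\{i\mid g_i(y)=0\}$ and $H=\nabla^2f(y)$. For $s\in\{-1,1\}^Z$, define
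$$C(s)=\{h\mid \mathrm{supp}(h)\subseteq Z,\ \ s_ih_i>0\text{ and }s_i(Hh)_i>0\ \ \forall\,i\in Z\}.$$
This cone is open in $\Re^Z$. It is nonempty, because the minimizer of $\frac12\langle h,Hh\rangle-\sum_{i\in Z}\ln(s_ih_i)$ over $\Re^Z$ satisfies $h_i(Hh)_i=1$ (cf. [MaO68]).

**Lemma 1** Let $y\in\mathrm{cl}(R_k)$ be nonoptimal.

(a) For every $s$ and every $h\in C(s)$, there are positive $t_j\to0$ and points $u^j\in R_{k+3}$ with $u^j=y+t_jh+o(t_j)$. In particular, for large $j$, $g_i(u^j)$ has sign $s_i$ for all $i\in Z$.

(b) If $(y,z)$ is a weak step, then $z\in\mathrm{cl}(R_{k+4})$.

**Proof:** (a) Take $u^j\in R_k$ tending to $y$, and put $t_j=\|u^j-y\|^{1/2}+1/j$, so that $u^j=y+o(t_j)$. If $Z$ is empty, we are done. Otherwise, pass to a subsequence along which $g(u^j)$ has a constant sign pattern $s'$ on $Z$.

We use the following move. Suppose that $u^j=y+t_jh'+o(t_j)$ is regular and that $g(u^j)$ has signs $s''$ on $Z$. Suppose also that $h'$ and $h''$ are supported on $Z$ and satisfy
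$$s_i''(h_i''-h_i')<0,\quad (Hh'')_i\ne0\quad\forall\,i\in Z,\qquad\langle Hh'',h''-h'\rangle>0. \tag{3.1}$$
For $0\le\theta\le t_j^{3/2}$, let $u^j(\theta)$ equal $y+t_jh''$ on $Z$, and let its other entries be $u_i^j-\theta\,\mathrm{sign}\,g_i(y)$. Uniformly in $\theta$, we have $u^j(\theta)=y+t_jh''+o(t_j)$ and
$$\langle g(u^j(\theta)),u^j(\theta)-u^j\rangle=t_j^2\big(\langle Hh'',h''-h'\rangle+o(1)\big)-\theta\big(\|g(y)\|_1+o(1)\big).$$
For large $j$, this is positive at $\theta=0$ and negative at $\theta=t_j^{3/2}$, so it vanishes at some $\theta_j>0$. By (3.1), the move from $u^j$ to $u^j(\theta_j)$ is a strict step. Its endpoint is regular, and the gradient there has the signs of $Hh''$ on $Z$.

Now choose $b\in C(s')$ with $\langle Hh,b\rangle\ne0$, scaled so that $|b_i|>|h_i|$ on $Z$. If $\langle Hh,b\rangle>0$, move successively through the vectors $0,-b,h$. Otherwise move through $0,-b,b,h$. Each transition satisfies (3.1), which proves (a).

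(b) We may assume that $d=z-y\ne0$. Choose $s$ with $s_id_i\le0$ on $Z$, and take $u^j$ from (a). There are directions $d^j\to d$ with $g_i(u^j)d_i^j<0$ for all $i$ and all large $j$. By strong convexity, the corresponding line minimizers tend to $z$.

It remains to make these minimizers regular. Suppose that the minimizer along $d^j$ has $g_i=0$. Then it is the unique minimizer of $f$ on the plane through $u^j$ spanned by $d^j$ and the $i$th coordinate vector. A small change in $d_i^j$ gives a different line in this plane, which misses that point. The minimizer on the new line therefore has $g_i\ne0$. Thus, for each $i$, the bad directions form a relatively closed, nowhere dense set, and we can avoid all of them. Q.E.D.

The next lemma is the heart of the argument. A minimizer under one-sided bounds may lie uphill from $x$ in many coordinates. We reach it by first pushing those coordinates downhill until their partial derivatives change sign, and then bringing them back. Reversing coordinate axes changes nothing in the problem, so we may assume that $g(x)\ge0$.

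**Lemma 2** Let $g(x)\ge0$ and $A=\mathrm{supp}(g(x))$, and let $p\in\Re^n$ satisfy $p_i\ge0$ on $A$. Let $z$ minimize $f$ subject to $z_i\ge x_i-p_i$ for $i\in A$, and put $K=\mathrm{supp}(g(z))$. Suppose that $K\ne A$ and that one of the following holds:

(a) $\langle g(x),p\rangle\ge2\Gamma|p|^2$;

(b) $z_i=x_i-p_i$ for all $i\in A$.

Then $z$ is reachable from $x$ in two weak steps.

**Proof:** Put $\bar x=x-p$. The optimality conditions give $g(z)\ge0$, $K\subseteq A$, and $z_i=\bar x_i$ on $K$. For $t\ge0$, let $y(t)$ minimize $f$ subject to
$$y_i=\bar x_i\quad(i\in K),\qquad y_i\le\bar x_i-t\quad(i\in A\setminus K).$$
Then $g(y(t))$ is zero outside $A$ and nonpositive on $A\setminus K$. Also, $y(t)$ agrees with $z$ on $K$ and is at most $z$ on $A\setminus K$. Since $g(z)$ is supported on $K$, the pair $(y(t),z)$ is a weak step.

Since $y_i(t)\le x_i$ on $A$, the pair $(x,y(t))$ is a weak step whenever
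$$\eta(t)=\langle g(y(t)),x-y(t)\rangle$$
vanishes. The function $\eta$ is continuous. Because $K\ne A$, we have $\|y(t)\|\to\infty$, and so $\eta(t)\le f(x)-f(y(t))\to-\infty$. It therefore suffices to show that $\eta(0)\ge0$.

Write $y=y(0)$. Complementary slackness gives $\langle g(y),\bar x-y\rangle=0$, so $\eta(0)=\langle g(y),p\rangle$. Note also that $z$ minimizes $f$ among all points that agree with $\bar x$ on $K$.

In case (b), this forces $y=z$, and then $\eta(0)\ge0$. In case (a), it gives
$$f(y)\ge f(z)\ge f(x)-\langle g(x),p\rangle\ge f(\bar x)-\tfrac\Gamma2|p|^2.$$
On the other hand, the standard inequality for smooth convex functions [Nes04, Theorem 2.1.5] reads
$$f(\bar x)\ge f(y)+\langle g(y),\bar x-y\rangle+\tfrac1{2\Gamma}|g(\bar x)-g(y)|_*^2.$$
Hence $|g(\bar x)-g(y)|_*\le\Gamma|p|$. Since also $|g(x)-g(\bar x)|_*\le\Gamma|p|$, we obtain $\eta(0)\ge\langle g(x),p\rangle-2\Gamma|p|^2\ge0$. Q.E.D.

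We now apply Lemma 2 repeatedly, so that the support of the gradient shrinks. [A growing set of stationary coordinates also underlies Chandrasekaran's algorithm [Cha70], and repeated minimization over boxes is used in [CMT17].]

**Proposition 2** Let Assumption B hold, let $x^0$ be regular, and let $\varepsilon\in(0,1)$. There is a diagonal $W$ for which the Jacobi version with $\bar\theta=\infty$ achieves $\Delta(x^r)\le\varepsilon\Delta(x^0)$ for some
$$r\le8+64\,\Gamma\ln(4\Gamma\kappa/\varepsilon).$$

**Proof:** Reverse axes so that $g(x^0)>0$. Let $x^*$ be the minimizer and put $a_i=|x_i^0-x_i^*|$. Call $x$ a *stage* if $g(x)\ge0$ and $x_i\le x_i^0$ on $A=\mathrm{supp}(g(x))$. For a stage, define
$$\sigma(x)=\langle g(x),a\rangle,\qquad q(x)=\min\{|w|^2\mid w_i=a_i\ \ \forall\,i\in A\},$$
and let $w$ attain this minimum. By convexity, $\Delta(x)\le\langle g(x),x-x^*\rangle\le\sigma(x)$. Moreover,
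$$\sigma(x)^2=\langle g(x),w\rangle^2\le|g(x)|_*^2\,q(x)\le2\Gamma\Delta(x)q(x).$$
Therefore
$$\Delta(x)\le\sigma(x)\le2\Gamma q(x). \tag{3.2}$$

Let $x$ be a nonoptimal stage. Let $z(\rho)$ and $K(\rho)$ be as in Lemma 2 with $p=\rho w$. The point $z(\rho)$ is continuous in $\rho$, so the set of $\rho$ with $K(\rho)=A$ is open. This set contains no $\rho\ge1$, because $x^*$ is then feasible.

Let $\rho$ be the least number that is at least $\rho_0=\sigma(x)/(2\Gamma q(x))$ and has $K(\rho)\ne A$. If $\rho=\rho_0$, then condition (a) of Lemma 2 holds. If $\rho>\rho_0$, then condition (b) holds by continuity. Hence $z=z(\rho)$ is reachable in two weak steps. It is again a stage, and $q(z)\le q(x)$ because $K(\rho)\subseteq A$.

Put $v=(x-z)/\rho$. Then $v_i\le a_i$ on $A$, with equality on $K(\rho)$, so $|v|^2\ge q(z)$. Strong convexity gives
$$\sigma(z)=\langle g(z),v\rangle\le\langle g(x),v\rangle-\rho|v|^2\le\sigma(x)\Big(1-\frac{q(z)}{2\Gamma q(x)}\Big).$$
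So either $q$ is halved, or $\sigma$ is multiplied by at most $1-1/(4\Gamma)$. Neither quantity increases. In both cases the product $\sigma q$ is multiplied by at most $1-1/(4\Gamma)$.

Initially $q(x^0)\le L\|a\|^2\le2\kappa\Delta(x^0)$. After $k$ such rounds, (3.2) gives
$$\Delta^2\le2\Gamma\sigma q\le\big(2\Gamma q(x^0)\big)^2e^{-k/(4\Gamma)}.$$
Thus $\Delta<\varepsilon\Delta(x^0)$ once $k>8\Gamma\ln(4\Gamma\kappa/\varepsilon)$, or earlier if a round ends at $x^*$. By Lemma 1 (b), the point reached lies in $\mathrm{cl}(R_{8k})$. Hence some point of $R_{8k}$ satisfies the same strict inequality. Q.E.D.

[Rescaling the coordinates replaces $\kappa$ by $\kappa_*$ in this bound. Rescaling $D$ shows that the result also holds for any finite cap $\bar\theta$.]

## 4. Exact Termination for Quadratic Costs

For a quadratic, the conjugate gradient method can need $n$ iterations to terminate. Diagonal scalings need only logarithmically many when $\kappa$ is polynomial in $n$.

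**Proposition 3** Let $f$ be a strongly convex quadratic on $\Re^n$ with condition number $\kappa$, and let $x^0$ be regular. There is a diagonal $W$ for which the Jacobi version with $\bar\theta=\infty$ reaches the minimizer in at most $12+6728\ln(n\kappa)$ iterations.

**Proof:** We may assume that $f(x)=\frac12|x|^2$ and $\Gamma=1$. Define
$$Q(x)=\min\{|w|^2\mid w_i\,\mathrm{sign}\,g_i(x)\ge1\ \ \forall\,i\in\mathrm{supp}(g(x))\}.$$
Then $Q(0)=0$, and $\mu\le Q(x)\le nL$ for $x\ne0$. We first show that from any $x\ne0$, at most two weak steps multiply $Q$ by at most $1-1/841$.

Reverse axes so that $g(x)\ge0$, and let $A$ be its support. Let $w$ be the minimizer defining $Q(x)$, multiplied by the positive scalar for which $\langle g(x),w\rangle=|w|^2$. Put $\nu=|w|$.

Let $x-u$ minimize $f$ subject to $u_i\ge0$ on $A$. Then $g(x-u)$ is nonpositive and is supported on $\{i\in A\mid u_i=0\}$. Hence $(x,x-u)$ is a weak step, and
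$$\langle g(x),u\rangle=|u|^2,\qquad\langle Mu,w\rangle\ge\langle g(x),w\rangle=\nu^2.$$

*Case 1: $|u|\le29\nu$.* For every scalar $c$, the vector $cu-w$ agrees with $-w$ on the support of $g(x-u)$. Minimizing its norm over $c$ gives
$$\frac{Q(x-u)}{Q(x)}\le1-\frac{\langle Mu,w\rangle^2}{|u|^2\nu^2}\le1-\frac1{841}.$$

*Case 2: $|u|>29\nu$.* Put $e=\nu u/|u|$ and $p=e+3w$. Then
$$\langle g(x),p\rangle=\nu|u|+3\nu^2>32\nu^2\ge2|p|^2.$$
Let $z$ and $K$ be as in Lemma 2, and write $z=x-e-3v$. We have $v_i\le w_i$ on $A$, with equality on $K$. Therefore
$$0\le\langle g(z),v\rangle=\langle g(x),v\rangle-\langle Me,v\rangle-3|v|^2\le\nu^2+\nu|v|-3|v|^2,$$
which gives $|v|<0.8\nu$. Hence $Q(z)\le0.64\,Q(x)$. The minimality of $w$ also shows that $K\ne A$, so Lemma 2 reaches $z$ in two weak steps.

It follows that the origin is reached in $k\le1+841\ln(n\kappa)$ rounds. Let $y$ be the last nonzero point of this weak path. Then $y_ig_i(y)\ge0$ for all $i$, and $y\in\mathrm{cl}(R_{8k-4})$ by Lemma 1. It remains to arrive at the origin exactly by strict steps.

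Enlarge each $R_l$ to include all positive multiples of its points. By homogeneity, a strict step from $R_l$ to a regular point still ends in $R_{l+1}$. Lemma 1 used only this property and the inclusions $R_l\subseteq R_{l+1}$, so it remains valid.

Reverse axes so that $g(y)\ge0$, and put $A_0=\{i\mid g_i(y)>0,\ y_i=0\}$. Suppose that $A_0$ is nonempty. Let $\hat y$ minimize $f$ subject to $\hat y_i\le-1$ on $A_0$. Then $g(\hat y)$ is nonpositive and supported on $A_0$, so $\langle M\hat y,y\rangle=0$. For small $t>0$, the exact line search from $y$ along $t\hat y-y$ is a weak step. It ends at
$$y+\frac{|y|^2}{|y|^2+t^2|\hat y|^2}(t\hat y-y)=t\hat y+O(t^2).$$
Since $\mathrm{cl}(R_{8k})$ is now a closed cone, it contains $\hat y$. In this case we replace $y$ by $\hat y$.

In either case we have a nonzero $y\in\mathrm{cl}(R_{8k})$ with $y_ig_i(y)>0$ wherever $g_i(y)\ne0$. Apply Lemma 1 (a) with signs satisfying $s_iy_i\ge0$ on $Z$. For large $j$, the point $u^j\in R_{8k+3}$ has $u_i^jg_i(u^j)>0$ for every $i$. Some positive multiple of $u^j$ is reachable from $x^0$ in at most $8k+3$ strict steps. From that point, the strict step along $-u^j$ ends at the origin. Q.E.D.

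## 5. Lower Bounds

Both examples below have scalar blocks and use only (2.2) and (2.3). They therefore cover every choice of $W$, of the cap, and of the order of the blocks.

**Example 1 (Symmetric Linear Complementarity)** This example is a perturbation of Nesterov's chain function [Nes04, §2.1.2]. Let $X=\Re_+^m$, $\delta=1/(8m^2)$ and $x_{m+1}=0$, and define
$$f(x)=\frac12\sum_{i=1}^m(x_i-x_{i+1})^2-x_1+\delta\sum_{i=1}^mx_i.$$
The Hessian is $B^TB$, where $B$ is the difference matrix. Since $\|B\|\le2$ and $\|B^{-1}\|\le m$, we have $\kappa\le4m^2$.

**Proposition 4** In Example 1, let $x^0\in[0,\delta/2)^m$. Every feasible sequence satisfying (2.2) needs at least $m$ iterations to reach the minimizer, and at least $m/2\ge\sqrt\kappa/4$ iterations to halve the error.

**Proof:** For $i\ge2$, the derivative $\nabla_if(x)=2x_i-x_{i-1}-x_{i+1}+\delta$ is positive whenever both neighbors of $x_i$ are below $\delta/2$. By (2.2) and induction, $x_i^k<\delta/2$ for all $i>k$.

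For $k<m$, write $x_1=\sum_{i\le k}(x_i-x_{i+1})+x_{k+1}$ and use $t^2/2-t\ge-1/2$. This gives $f(x^k)\ge-k/2-1/16$. The point with $x_i=m+1-i$ shows that $f^*\le-m/2+1/8$. Hence
$$\Delta(x^k)\ge(m-k)/2-3/16>0.$$
Also $f(x^0)\le m\delta^2\le1/64$, so $f(x^0)-f(x^k)\le k/2+5/64$. Halving the error thus requires $k\ge m/2-17/64$. Since $k$ is an integer, $k\ge m/2$. Q.E.D.

So Proposition 1 is sharp, and Propositions 2 and 3 do not extend to nonnegativity constraints, even for interior starting points.

Nor can regularity be dropped. Take $\delta=0$, $X=\Re^m$ and $x^0=0$. The algorithm never moves a coordinate whose partial derivative is zero, so $x_i^k=0$ for $i>k$, and the same lower bounds follow. By Proposition 2, this obstruction disappears under almost every perturbation of $x^0$. The next obstruction is stable.

**Example 2 (A Hierarchical Quadratic)** Let $n=2^N$ with $N\ge1$, and index the coordinates by $\omega\in\{-1,1\}^N$. A *cell of level $j$* is obtained by fixing $\omega_1,\dots,\omega_j$. Let $E_j$ replace a vector by its averages over the cells of level $j$, and let $E$ denote the average over all coordinates. On $X=\Re^n$, define
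$$f(x)=\tfrac12|x|^2=\frac12\sum_{j=0}^N16^{-j}E\big[(E_jx)^2\big].$$

The gradient is $G(x)/n$, where $G=\sum_j16^{-j}E_j$. The $E_j$ are nested orthogonal projections, so the eigenvalues of $G$ are
$$c_i=\sum_{j=i}^N16^{-j}\in\big[16^{-i},\tfrac{16}{15}16^{-i}\big],\qquad i=0,\dots,N.$$
Hence $16^N\le\kappa\le\frac{16}{15}16^N$. Regarding $\omega_i$ as a vector in $\Re^n$, we have $G\omega_i=c_i\omega_i$. The point $\bar x=\sum_{i=1}^N4^i\omega_i$ therefore satisfies $|\bar x|^2\le16N/15$. So
$$U=\{x\mid E|x-\bar x|<1/2,\ \ 2f(x)<1.1N\}$$
is an open neighborhood of $\bar x$. [Under $E$ and in averages over cells, $|\cdot|$ is the coordinatewise absolute value.]

**Proposition 5** In Example 2, let $x^0\in U$. Every sequence satisfying (2.2) and (2.3) has $f(x^k)>f(x^0)/2$ for all $k\le N/200$.

**Proof:** Call a cell of level $j$ *intact* for $x$ if the average of $|x-\bar x|$ over it is at most $4^j/2$. Passing to one half of a cell at most doubles this average. So subcells of intact cells are intact.

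We first show that if a cell of level $j<N$ is intact for $x$, then $G(x)$ has a constant strict sign on at least one of its halves. On this cell,
$$G(x)=\text{constant}+4^{j+1}c_{j+1}\omega_{j+1}+\sum_{i\ge j+2}4^ic_i\omega_i+\sum_{i>j}16^{-i}E_i(x-\bar x).$$
The coefficient of $\omega_{j+1}$ is at least $4^{-j-1}$. The first sum is at most $\frac{16}{45}4^{-j-1}$ in absolute value. The second is at most
$$\sum_{i>j}16^{-i}\,2^{i-j}\,4^j/2\le\tfrac27\,4^{-j-1}.$$
Since $16/45+2/7<1$, the assertion holds on the half where $\omega_{j+1}$ has the sign of the constant. [If the constant is zero, either half will do.]

We now construct partitions $P_r$ of the coordinates into cells, each of which is intact for $x^r$ or has level $N$. Let $\tau_r(\omega)$ be the level of the cell of $P_r$ containing $\omega$. The partition $P_0$ consists of the single cell of level $0$.

Given $P_r$, put $d=x^{r+1}-x^r$. Split each cell repeatedly, stopping on a piece when $G(x^r)$ has a constant strict sign on it or when its level is $N$. Each split finishes at least half of the piece being split. The average level therefore rises by at most $1+\frac12+\frac14+\cdots=2$.

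Consider a resulting piece of level $l<N$. It is intact for $x^r$, and by (2.2), $d$ does not change sign on it. Hence the average of $|d|$ over it is $|E_ld|$, which we write as $4^lY$. Set $Y=0$ on pieces of level $N$. The pieces are disjoint, so
$$E[Y^2]\le\sum_l16^{-l}E\big[(E_ld)^2\big]=2f(d).$$

On a subcell lying $t$ levels below such a piece, the average of $|x^{r+1}-\bar x|$ is at most $2^t4^l(\frac12+Y)$. This subcell is intact for $x^{r+1}$ if $2^t\ge1+2Y$. We obtain $P_{r+1}$ by splitting each piece a further $\lceil\log_2(1+2Y)\rceil$ times, or until level $N$ is reached. By Jensen's inequality,
$$E\tau_{r+1}\le E\tau_r+3+\log_2\big(1+2\sqrt{2f(d)}\big)\le E\tau_r+3+3\sqrt{2f(d)}. \tag{5.1}$$

Since $f$ is a quadratic form, (2.3) gives $f(d)\le f(x^r)-f(x^{r+1})$. Summing (5.1) and using the Cauchy-Schwarz inequality, we find for $k\le N/200$ that
$$E\tau_k\le3k+3\sqrt{1.1Nk}\le0.24N.$$

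Finally, let $1\le i\le N$, and consider a cell of level $i-1$ contained in a cell of $P_k$. It is intact for $x^k$. The average of $\omega_iE_ix^k$ over it equals the average of $\omega_ix^k$, which is at least $4^i-4^{i-1}/2=\frac78\,4^i$. So the average of $16^{-i}(E_ix^k)^2$ over it is at least $(7/8)^2$. These cells cover the set $\{\tau_k<i\}$. Summing over $i$ gives
$$2f(x^k)\ge(7/8)^2(N-E\tau_k)>0.58N>f(x^0).\qquad\text{Q.E.D.}$$

The set $U$ contains regular points, and both $\log\kappa$ and $\log(n\kappa)$ are of order $N$. Thus, for quadratics, the bound of Proposition 2 has the right order when $1/\kappa\le\varepsilon\le1/2$. The bound of Proposition 3 is attained, up to a constant factor, on the same family.

## 6. Extensions

The lower bound of Example 2 changes little if the line search is abandoned. Suppose that (2.3) is replaced by the requirement $f(x^r)\le f(x^0)$ for all $r$. Then $2f(d)\le4.4N$ at every iteration. The first inequality in (5.1) shows that $\Omega(\log\kappa/\log\log\kappa)$ iterations are still needed to halve the error.

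Several questions remain open.

1. Proposition 1 uses the cap $\bar\theta=1$. We do not know the corresponding bound for $\bar\theta=\infty$.
2. With product constraints, the best worst-case number of iterations for halving the error lies between the $\Omega(\sqrt\kappa)$ of Proposition 4 and the $O(\kappa)$ of gradient projection. We have not closed this gap.
3. Without constraints, we do not know whether the factor $\Gamma$ in Proposition 2 is needed for nonquadratic costs.
4. Our scalings exploit very small partial derivatives, and we give no bound on the ratios of their entries. It would be useful to identify structured problems for which good scalings can be computed cheaply.

## References

[Cha70] Chandrasekaran, R., "A Special Case of the Complementary Pivot Problem," *Opsearch*, 7 (1970), 263-268.

[CMT17] Cohen, M.B., Madry, A., Tsipras, D. and Vladu, A., "Matrix Scaling and Balancing via Box Constrained Newton's Method and Interior Point Methods," *Proc. 58th IEEE FOCS* (2017).

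[DGT17] de Klerk, E., Glineur, F. and Taylor, A.B., "On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions," *Optimization Letters*, 11 (2017), 1185-1199.

[FeM88] Feijoo, B. and Meyer, R.R., "Piecewise-Linear Approximation Methods for Nonseparable Convex Programming," *Management Science*, 34 (1988), 411-419.

[FoS55] Forsythe, G.E. and Straus, E.G., "On Best Conditioned Matrices," *Proc. Amer. Math. Soc.*, 6 (1955), 340-345.

[GCY24] Gao, W., Chu, Y.-C., Ye, Y. and Udell, M., "Gradient Methods with Online Scaling," arXiv:2411.01803 (2024).

[JLM20] Jambulapati, A., Li, J., Musco, C., Sidford, A. and Tian, K., "Fast and Near-Optimal Diagonal Preconditioning," arXiv:2008.01722 (2020).

[KPS23] Kunstner, F., Portella, V.S., Schmidt, M. and Harvey, N., "Searching for Optimal Per-Coordinate Step-sizes with Multidimensional Backtracking," arXiv:2306.02527 (2023).

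[MaD88] Mangasarian, O.L. and De Leone, R., "Parallel Gradient Projection Successive Overrelaxation for Symmetric Linear Complementarity Problems," *Annals of Operations Research*, 14 (1988), 41-59.

[MaO68] Marshall, A.W. and Olkin, I., "Scaling of Matrices to Achieve Specified Row and Column Sums," *Numer. Math.*, 12 (1968), 83-90.

[Nes04] Nesterov, Y., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, MA (2004).

[QGH22] Qu, Z., Gao, W., Hinder, O., Ye, Y. and Zhou, Z., "Optimal Diagonal Preconditioning," arXiv:2209.00809 (2022).

[TPK26] Tyurin, A., Pham, Q., Khrulkov, V. and Oseledets, I., "LongTails: Automated Research in Optimization," arXiv:2611.13872 (2026).

[Tse89] Tseng, P., "A Decomposition Algorithm for Convex Differentiable Minimization," LIDS Report P-1859, M.I.T., Cambridge, MA (March 1989).

[Yao22] Yao, H., "Learning to Accelerate by the Methods of Step-size Planning," arXiv:2204.01705 (2022).
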